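\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\As}{\mathscr{A}}
\newcommand{\Ns}{\mathscr{N}}
\newcommand{\Vs}{\mathscr{V}}
\newcommand{\Ws}{\mathscr{W}}
\newcommand{\Xs}{\mathscr{X}}
\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}
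\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of exact model reduction\\ for finite-dimensional continuous-time quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-dimensional quantum filter with homodyne and counting measurements, and a set of target observables whose span contains the identity. Grigoletto, Pellegrini and Ticozzi showed that compressing the filter onto any $*$-algebra that contains its observable space gives another Belavkin filter, which reproduces the target expectations exactly. We give a short, self-contained proof. Exactness follows from one linear equation for the error, posed on a space of observables whose invariance is read off from its definition. The Belavkin form follows from a product of Kraus representations, a conditional variance identity and a trace. The proof also removes an assumption on the measurement operators and gives a sharp worst-case bound on the number of reduced jump operators.
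\end{abstract}

\section{Introduction}

The state of a continuously monitored quantum system, conditioned on the measurement record, obeys Belavkin's filtering equation \cite{Bel,BvHJ,BG}. State-based feedback requires this equation to be integrated in real time, which is feasible only in small dimension. Projection filters \cite{vHM} lower the cost, in general at the price of an approximation.

When only a few expectation values are needed, the reduction can be exact. The underlying notion is observability \cite{KFA}, which van Handel \cite{vH} characterized for quantum filters in terms of an invariant operator space. Exact reductions onto $*$-algebras were constructed for discrete-time conditional dynamics in \cite{GT} and for Lindblad semigroups in \cite{GTTV}. Grigoletto, Pellegrini and Ticozzi \cite{GPT} then treated continuous-time filters. Related later work concerns controlled dynamics \cite{GVT}, approximate reduction \cite{GSTV} and error correction \cite{GCM}. The purpose of this paper is to simplify the proof of the main theorem of \cite{GPT}, of which we know no other proof.

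\medskip
\noindent\emph{System and measurements.}
The system lives on $\Hc\simeq\Cb^n$. It has a Hamiltonian $H=H^*$ and unmonitored noise operators $L_1,\dots,L_m$. It produces homodyne records $Y^1,\dots,Y^p$, with one operator $D_j$ for each, and counting records $N^1,\dots,N^q$, with a finite family $\{C_{j,k}\}_k$ for each. For an operator $X$ we write
\[
\Kc_X(\rho)=X\rho X^*,\qquad \Gc_X(\rho)=X\rho+\rho X^*,\qquad \Dc_X(\rho)=X\rho X^*-\tfrac12\{X^*X,\rho\},
\]
and we set
\begin{equation}\label{eq:form}
\Gc_j=\Gc_{D_j},\qquad \Kc_j=\sum_k\Kc_{C_{j,k}},\qquad
\Lc=-i[H,\cdot\,]+\sum_j\Dc_{L_j}+\sum_j\Dc_{D_j}+\sum_{j,k}\Dc_{C_{j,k}}.
\end{equation}

\noindent\emph{Stochastic master equation.}
A \emph{quantum filter} is a stochastic master equation (SME)
\begin{equation}\label{eq:sme}
\begin{split}
d\rho_t=\Lc(\rho_{t-})\,dt
&+\sum_{j=1}^p\Big[\Gc_j(\rho_{t-})-\tr[\Gc_j(\rho_{t-})]\rho_{t-}\Big]\big(dY^j_t-\tr[\Gc_j(\rho_{t-})]\,dt\big)\\
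&+\sum_{j=1}^q\Big[\frac{\Kc_j(\rho_{t-})}{\tr[\Kc_j(\rho_{t-})]}-\rho_{t-}\Big]\big(dN^j_t-\tr[\Kc_j(\rho_{t-})]\,dt\big)
\end{split}
\end{equation}
whose coefficients have the form \eqref{eq:form}. As in \cite{GPT}, the filter $\Sigma$ to be reduced has a single operator $C_j$ for each counter. Its outputs are the processes $\tr[O_j\rho_t]$, for given operators $O_1,\dots,O_r$.

\medskip
\noindent\emph{Reduction.}
Suppose that $\one\in\Span\{O_j\}$, and let $\As$ be a $*$-algebra that contains the orthogonal complement of the non-observable space $\Ns$. Theorem~\ref{thm:main} states that the compression of $\Sigma$ onto $\As$ is a quantum filter $\Sigma_Q$. For every initial state, $\Sigma_Q$ has the same outputs, homodyne drifts and counting intensities as $\Sigma$. This is \cite[Theorem~4]{GPT}, together with the construction of $\Sigma_Q$ in \cite[Proposition~2]{GPT}.

The statement differs from that of \cite{GPT} in two details. First, we do not assume that $D_j+D_j^*$ and $C_j^*C_j$ lie in $\Span\{O_j\}$. Second, if $\As$ has $K$ blocks and $d$ is the square of their largest multiplicity, we replace each $C_j$ by $Kd$ operators. The appendix of \cite{GPT} constructs $(2K-1)d$ operators, although the number stated in \cite[Proposition~2]{GPT} is $d$. Section~\ref{sec:example} shows that $Kd$ can be necessary, so the stated number has to be corrected.

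\medskip
\noindent\emph{Method of proof.}
The proof in \cite{GPT} has two long steps, and we avoid both.
\begin{itemize}
\item The first shows that $\Ns$ is invariant under the coefficients of the filter. This means moving a coefficient across the random propagator, which is done with the flow property, a shift on path space, independence and conditioning. We work instead with the space of \emph{all observables that cannot detect $\Ns$}. For this space the equation already puts the coefficient on the correct side (Lemma~\ref{lem:V}).
\item The second finds the reduced operators by operator Schmidt decompositions. It then uses separate block computations for the jump term, for the anticommutator, and for locating the homodyne operator among the noise operators. Here the jump term is a product of Kraus representations, the homodyne operator splits off by a variance identity, and the anticommutator is determined by taking a trace (Proposition~\ref{prop:operators}). The Lindblad reduction theorem of \cite{GTTV} is not used.
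\end{itemize}

Several ingredients are due to others. From \cite{GPT} we keep the reduced model itself, the passage through the linear equation, the use of brackets to identify coefficients, and the grouping of blocks along diagonals, which we make cyclic. Identity \eqref{eq:module} is from \cite{GTTV}. Azouit, Sarlette and Rouchon \cite[Lemma~1]{ASR} obtained reduced noise operators as products with Kraus operators in adiabatic elimination; see also \cite[Lemma~5]{ACSR} for partial traces. The variance identity adapts the usual proof of the Kadison--Schwarz inequality for conditional expectations. Whatever we need from these works is proved below.

\section{Notation and problem setting}\label{sec:setting}

We write $\Bf(\Hc)$ for the operators on $\Hc$, $\Df(\Hc)$ for the density operators and $\Ic$ for the identity superoperator. Orthogonality refers to the Hilbert--Schmidt product. The dual of a superoperator is defined by $\tr[\Mc^*(B)X]=\tr[B\Mc(X)]$. Identities between processes hold almost surely, simultaneously for all times.

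\subsection{Stochastic master equation}

Under a reference probability $\Qb$, let the $Y^j$ be standard Brownian motions and the $N^j$ unit-rate Poisson processes, all independent, with their usual filtration. We list the drivers and the coefficients as
\[
(Z^0_t,\Mc_0)=(t,\Lc),\qquad (Z^j_t,\Mc_j)=(Y^j_t,\Gc_j),\qquad (Z^{p+j}_t,\Mc_{p+j})=(N^j_t-t,\Kc_j-\Ic).
\]
The $Z^a$ with $a\ge1$ are martingales with predictable brackets $\langle Z^a,Z^b\rangle_t=\delta_{ab}t$. Finite-dimensional linear equations driven by $Z$ have unique c\`adl\`ag solutions \cite[Section~V.3]{Pro}. We denote by $\Ac_t(X)$ the solution of
\begin{equation}\label{eq:linear}
d\tau_t=\sum_{a=0}^{p+q}\Mc_a(\tau_{t-})\,dZ^a_t,\qquad \tau_0=X.
\end{equation}

As in \cite[Section~2]{GPT}, trajectories are obtained by the following standard construction \cite{BH,BG}, whose proof is recalled in Appendix~\ref{app}. Take any quantum filter, an initial state $\rho_0$ and a horizon $T<\infty$. The \emph{un-normalized state} $\tau_t=\Ac_t(\rho_0)$ is positive semidefinite, and
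\begin{equation}\label{eq:normalize}
d\Pb^{\rho_0}_T=\tr[\tau_T]\,d\Qb,\qquad \rho_t=\tau_t/\tr[\tau_t]
\end{equation}
define a probability and, under this probability, the unique solution of \eqref{eq:sme} on $[0,T]$ starting at $\rho_0$. The physical law of the records is their law under $\Pb^{\rho_0}_T$.

\subsection{Linear functionals}

We fix $O_1,\dots,O_r\in\Bf(\Hc)$ and make one assumption on them.

\begin{assumption}
$\one\in\Span\{O_j\}_{j=1}^r$.
\end{assumption}

\section{Non-observable space and linear reductions}

\begin{definition}
The \emph{non-observable space} \cite[Definition~1]{GPT} and the space of observables that cannot detect it are
\begin{align*}
\Ns&=\{X\in\Bf(\Hc):\ \tr[O_j\Ac_t(X)]=0\text{ for all }t\ge0\text{ and all }j\},\\
\Vs&=\{B\in\Bf(\Hc):\ \tr[B\Ac_t(X)]=0\text{ for all }t\ge0\text{ and all }X\in\Ns\},
\end{align*}
where the equalities hold $\Qb$-almost surely.
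\end{definition}

Both are linear spaces, and $\Vs$ contains every $O_j$. Taking $t=0$ gives
\begin{equation}\label{eq:annihilate}
\tr[BX]=0\qquad\text{for all }B\in\Vs,\ X\in\Ns .
\end{equation}

\begin{lemma}\label{lem:V}
$\Mc_a^*(\Vs)\subseteq\Vs$ for $a=0,\dots,p+q$.
\end{lemma}

\begin{proof}
Let $B\in\Vs$ and $X\in\Ns$. We must show that $f_a(t)=\tr[\Mc_a^*(B)\Ac_t(X)]$ vanishes. By \eqref{eq:linear},
\[
0=\tr[B\Ac_t(X)]=\int_0^tf_0(s)\,ds+\sum_{a\ge1}\int_0^tf_a(s-)\,dZ^a_s .
\]
The first integral is therefore a continuous local martingale of finite variation. Hence it is zero, and so is the sum. The predictable bracket of the sum with $Z^a$ is $\int_0^tf_a(s)\,ds$. Thus $\int_0^tf_a(s)\,ds=0$ for all $a\geq0$ and all $t$, and $f_a=0$ by right-continuity.
\end{proof}

It follows that any compression which discards only elements of $\Ns$ is exact.

\begin{proposition}\label{prop:linear}
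Let $\Xs$ be a finite-dimensional vector space. Let $\Rc:\Bf(\Hc)\to\Xs$ and $\Jc:\Xs\to\Bf(\Hc)$ be linear maps such that $X-\Jc\Rc(X)\in\Ns$ for all $X$. If $\tau_t$ solves \eqref{eq:linear} and
\begin{equation}\label{eq:reduced}
d\check\tau_t=\sum_a\Rc\Mc_a\Jc(\check\tau_{t-})\,dZ^a_t,\qquad\check\tau_0=\Rc(\tau_0),
\end{equation}
then $\tr[B\tau_t]=\tr[B\Jc(\check\tau_t)]$ for all $B\in\Vs$ and $t\geq0$, $\Qb$-almost surely.
\end{proposition}

\begin{proof}
By \eqref{eq:annihilate}, $\tr[B\Jc\Rc(X)]=\tr[BX]$ for all $B\in\Vs$ and all $X$. So the error $\varepsilon_t(B)=\tr[B(\tau_t-\Jc(\check\tau_t))]$ satisfies
\begin{equation}\label{eq:error}
d\varepsilon_t(B)=\sum_a\varepsilon_{t-}\big(\Mc_a^*(B)\big)\,dZ^a_t,\qquad\varepsilon_0(B)=0,
\end{equation}
for $B\in\Vs$. By Lemma~\ref{lem:V}, this is a closed linear equation on the dual of $\Vs$. Its unique solution is zero.
\end{proof}

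\begin{remark}
The algebraic description of $\Ns$ in \cite[Proposition~1]{GPT} is not needed below, but it follows at once. Let $\Ws$ be the smallest space that contains the $O_j$ and is invariant under the $\Mc_a^*$. Lemma~\ref{lem:V} gives $\Ws\subseteq\Vs$, so every $X\in\Ns$ annihilates $\Ws$. Conversely, if $X$ annihilates $\Ws$, then $B\mapsto\tr[B\Ac_t(X)]$ solves \eqref{eq:error} on $\Ws$, so $X\in\Ns$. For Hermitian $O_j$ this says that $\Ns^\perp=\Ws$. It also shows that $\Ns$ is unchanged if multiples of $\Ic$ and of the $\Kc_j$ are added to $\Mc_0$. In particular, it does not matter whether the counting processes in \eqref{eq:linear} are compensated.
\end{remark}

\section{Reduced quantum filters}

\subsection{$*$-algebras and conditional expectations}

Let $\As\subseteq\Bf(\Hc)$ be a $*$-algebra containing $\one$. By the Wedderburn decomposition (see, e.g., \cite{Wolf}), up to a unitary identification,
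\[
\Hc=\bigoplus_{k=1}^K\Hc_{F,k}\otimes\Hc_{G,k},\qquad \As=\bigoplus_{k=1}^K\Bf(\Hc_{F,k})\otimes\one .
\]
Put $g_k=\dim\Hc_{G,k}$, $g=\max_kg_k$ and $d=g^2$. The reduced system has Hilbert space $\check\Hc=\bigoplus_k\Hc_{F,k}$ and algebra $\check\As=\bigoplus_k\Bf(\Hc_{F,k})$. For $X\in\Bf(\Hc)$ with diagonal blocks $X_{kk}$, and for $x=\bigoplus_kx_k\in\check\As$, define
\begin{equation}\label{eq:RJ}
\Rc(X)=\bigoplus_k\tr_{\Hc_{G,k}}(X_{kk}),\qquad
\Jc(x)=\bigoplus_kx_k\otimes\frac{\one}{g_k},\qquad
\check X=\bigoplus_k\frac{\tr_{\Hc_{G,k}}(X_{kk})}{g_k}.
\end{equation}
These are $\Rc_\As(X)$, $\Jc_\As(x)$ and $\Jc_\As^*(X)$ in the notation of \cite{GPT}. All three maps preserve adjoints, $\Rc$ and $\Jc$ preserve the trace, and $\Rc\Jc$ is the identity of $\check\As$. The operator
\[
\bar X=\Jc\Rc(X)=\bigoplus_k\check X_k\otimes\one
\]
is the orthogonal projection, or conditional expectation, of $X$ onto $\As$. We write $X'=X-\bar X$. Since $x_k$ can be taken out of the partial trace over $\Hc_{G,k}$,
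\begin{equation}\label{eq:module}
\Rc\big(X\Jc(x)\big)=\check Xx,\qquad \Rc\big(\Jc(x)X\big)=x\check X .
\end{equation}

Choose orthonormal bases $\{\phi_{k,u}\}_{u\le g_k}$ of the $\Hc_{G,k}$, and put $\phi_{k,u}=0$ for $g_k<u\le g$. Let $V_{k,u}:\check\Hc\to\Hc$ send $\xi\in\Hc_{F,k}$ to $\xi\otimes\phi_{k,u}$ and vanish on the other summands. Then \eqref{eq:RJ} reads
\begin{equation}\label{eq:kraus}
\Rc(X)=\sum_{k,u}V_{k,u}^*XV_{k,u},\qquad \Jc(x)=\sum_{l,v}g_l^{-1}V_{l,v}\,x\,V_{l,v}^* .
\end{equation}

\subsection{The reduced filter}

Reading block indices modulo $K$, we associate with $X\in\Bf(\Hc)$ the $Kd$ operators
\begin{equation}\label{eq:Xalpha}
X^\alpha=\sum_{l=1}^Kg_l^{-1/2}\,V_{l+e,u}^*XV_{l,v}\in\Bf(\check\Hc),\qquad \alpha=(e,u,v)\in\mathbb Z_K\times\{1,\dots,g\}^2 .
\end{equation}

\begin{proposition}\label{prop:operators}
For every $X\in\Bf(\Hc)$, the following identities hold on $\check\As$:
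\begin{enumerate}
\item $\Rc[X,\Jc(\cdot)]=[\check X,\cdot\,]$ and $\Rc\Gc_X\Jc=\Gc_{\check X}$;
\item $\Rc\Kc_X\Jc=\sum_\alpha\Kc_{X^\alpha}=\Kc_{\check X}+\sum_\alpha\Kc_{(X')^\alpha}$;
\item $\Rc\Dc_X\Jc=\sum_\alpha\Dc_{X^\alpha}=\Dc_{\check X}+\sum_\alpha\Dc_{(X')^\alpha}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Point 1 follows from \eqref{eq:module}.

For point 2, let $x\in\check\As$. By \eqref{eq:kraus}, the products $g_l^{-1/2}V_{k,u}^*XV_{l,v}$ are Kraus operators for $\Rc\Kc_X\Jc$. Each is supported in the single block $(k,l)$ and occurs once in \eqref{eq:Xalpha}. Two different summands $A,B$ of one $X^\alpha$ share neither a block column nor a block row, so $AxB^*=0$ and $A^*B=0$. This gives the first equality, and also $(X^\alpha)^*X^\alpha\in\check\As$.

Next expand $\Rc\big((X-\bar X)\Jc(x)(X-\bar X)^*\big)$. We have $\bar X\Jc(x)=\Jc(\check Xx)$ and $\Jc(x)\bar X^*=\Jc(x\check X^*)$. By \eqref{eq:module}, the three terms that contain $\bar X$ therefore all equal $\check Xx\check X^*$, and their signs are $-,-,+$. We obtain the variance identity
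\[
\Rc\Kc_{X'}\Jc=\Rc\Kc_X\Jc-\Kc_{\check X}.
\]
The first equality, applied to $X'$, now gives the second.

For point 3, let $\{A_i\}$ be either of the two Kraus families in point 2. In both cases $P=\sum_iA_i^*A_i$ belongs to $\check\As$. Taking the trace in point 2 gives $\tr[Px]=\tr[X^*X\Jc(x)]$ for all $x\in\check\As$, so $P=\Jc^*(X^*X)$. By \eqref{eq:module}, $\Rc\{X^*X,\Jc(x)\}=\{P,x\}$. Subtracting half of this from point 2 gives $\Rc\Dc_X\Jc=\sum_i\Dc_{A_i}$.
\end{proof}

Under the Assumption, \eqref{eq:annihilate} gives $\one\in\Ns^\perp$. The construction above thus applies to every $*$-algebra that contains $\Ns^\perp$.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a quantum filter on $\Hc\simeq\Cb^n$ with operators $H,L_j,D_j,C_j$. Assume that $\one\in\Span\{O_j\}$, and let $\As\supseteq\Ns^\perp$ be a $*$-subalgebra of $\Bf(\Hc)$. Let $\Sigma_Q$ be the quantum filter on $\check\Hc$ with Hamiltonian $\check H$, homodyne operators $\check D_j$, operators $\{C_j^\alpha\}_\alpha$ for the $j$-th counter, and unmonitored noise operators $L_j^\alpha$ and $(D_j')^\alpha$. Denote its coefficients \eqref{eq:form} by $\check\Lc,\check\Gc_j,\check\Kc_j$. Then:
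\begin{enumerate}
\item On $\check\As$ we have $\check\Lc=\Rc\Lc\Jc$, $\check\Gc_j=\Rc\Gc_j\Jc$ and $\check\Kc_j=\Rc\Kc_j\Jc$.
\item Let $\rho_0\in\Df(\Hc)$ and $T<\infty$. Under $\Pb_T^{\rho_0}$, the filter $\Sigma_Q$, driven by the records of $\Sigma$ and started at $\check\rho_0=\Rc(\rho_0)$, has a unique solution on $[0,T]$. Almost surely, for all $t\le T$ and all $j$, we have $\check\rho_t\in\Df(\check\Hc)\cap\check\As$ and
\[
\tr[O_j\rho_t]=\tr[\check O_j\check\rho_t],\qquad
\tr[\Gc_j(\rho_t)]=\tr[\check\Gc_j(\check\rho_t)],\qquad
\tr[\Kc_j(\rho_t)]=\tr[\check\Kc_j(\check\rho_t)].
\]
The two filters assign the same physical law to the records.
\end{enumerate}
\end{theorem}

\begin{proof}
For point 1, apply Proposition~\ref{prop:operators} to each term of \eqref{eq:form}. Use the first decomposition for $L_j$ and $C_j$, and the second for $D_j$.

For point 2, note that $X-\Jc\Rc(X)\in\As^\perp\subseteq\Ns$ for all $X$. Hence Proposition~\ref{prop:linear} applies with $\Xs=\check\As$ and $\tau_0=\rho_0$. By point 1, the $\check\As$-valued solution $\check\tau_t$ of \eqref{eq:reduced} is the un-normalized state of $\Sigma_Q$. Taking $B=\one\in\Vs$ gives $\tr[\tau_t]=\tr[\check\tau_t]$. So \eqref{eq:normalize} yields the same probability for both filters, and under it $\check\rho_t=\check\tau_t/\tr[\check\tau_t]$ is the unique solution of $\Sigma_Q$. Dividing by the common trace,
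\[
\tr[B\rho_t]=\tr[B\Jc(\check\rho_t)]=\tr[\check B\check\rho_t]\qquad\text{for all }B\in\Vs .
\]
The choice $B=O_j$ gives the first identity. If $\Sc$ is one of the $\Gc_j$ or $\Kc_j$, Lemma~\ref{lem:V} allows the choice $B=\Sc^*(\one)$. It gives $\tr[\Sc(\rho_t)]=\tr[\Sc\Jc(\check\rho_t)]=\tr[\Rc\Sc\Jc(\check\rho_t)]$, which proves the other two.
\end{proof}

\section{Illustrative example: the number of jump operators}\label{sec:example}

Fix $K,g\ge1$ and take $\Hc_{F,k}=\Hc_{G,k}=\Cb^g$ for all $k$, so that $\Hc=\Cb^K\otimes\Cb^g\otimes\Cb^g$. Let $H=0$, and let the only noise be one counter with $C=F\otimes U$. Here $F$ is the $K\times K$ unitary Fourier matrix and $U$ swaps the two copies of $\Cb^g$. Take $O_1=\one$ as the only target. Since $C$ is unitary, \eqref{eq:linear} preserves the trace. Hence $\Ns^\perp=\Cb\one\subseteq\As$, and the hypotheses of both Theorem~\ref{thm:main} and \cite[Theorem~4]{GPT} hold.

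Every diagonal block of $C\Jc(x)C^*$ equals $(Kg)^{-1}\,\one\otimes\sum_lx_l$, so
\[
\Rc\Kc_C\Jc(x)=\frac{\tr[x]}{Kg}\,\one_{\check\Hc}.
\]
Restrict this map to $\Bf(\Hc_{F,1})$. Its Choi matrix is a positive multiple of the identity on $\Hc_{F,1}\otimes\check\Hc$, and so has rank $Kg^2=Kd$. Each Kraus operator contributes a term of rank at most one. Every Kraus representation of $\Rc\Kc_C\Jc$ on $\check\As$ therefore has at least $Kd$ operators.

\section{Conclusion and outlook}

The reduction theorem separates into two independent facts. Exactness (Proposition~\ref{prop:linear}) is a property of linear stochastic equations and uses neither positivity nor the algebra. The Belavkin form (Proposition~\ref{prop:operators}) is a property of the conditional expectation and uses neither probability nor observability. We have not addressed whether the algebra generated by $\Ns^\perp$ gives the smallest of all quantum filters with the prescribed outputs, nor reductions that exploit knowledge of the initial state.

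\begin{thebibliography}{99}

\bibitem{ACSR} R.~Azouit, F.~Chittaro, A.~Sarlette and P.~Rouchon (2017). Towards generic adiabatic elimination for bipartite open quantum systems. arXiv:1704.00785.

\bibitem{ASR} R.~Azouit, A.~Sarlette and P.~Rouchon (2016). Adiabatic elimination for open quantum systems with effective Lindblad master equations. arXiv:1603.04630.

\bibitem{BG} A.~Barchielli and M.~Gregoratti (2009). \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Lecture Notes in Physics \textbf{782}, Springer.

\bibitem{BH} A.~Barchielli and A.~S.~Holevo (1995). Constructing quantum measurement processes via classical stochastic calculus. \emph{Stochastic Process. Appl.} \textbf{58}, 293--317.

\bibitem{Bel} V.~P.~Belavkin (1992). Quantum stochastic calculus and quantum nonlinear filtering. \emph{J. Multivariate Anal.} \textbf{42}, 171--201.

\bibitem{BvHJ} L.~Bouten, R.~van Handel and M.~R.~James (2007). An introduction to quantum filtering. \emph{SIAM J. Control Optim.} \textbf{46}, 2199--2241.

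\bibitem{GPT} T.~Grigoletto, C.~Pellegrini and F.~Ticozzi (2025). Quantum model reduction for continuous-time quantum filters. \emph{Ann. Henri Poincar\'e}, doi:10.1007/s00023-025-01622-7. Statement numbers refer to arXiv:2501.13885.

\bibitem{GSTV} T.~Grigoletto, A.~Sarlette, F.~Ticozzi and L.~Viola (2026). Approximate reduced Lindblad dynamics via algebraic and adiabatic methods. arXiv:2603.11982.

\bibitem{GTTV} T.~Grigoletto, Y.~Tao, F.~Ticozzi and L.~Viola (2025). Exact model reduction for continuous-time open quantum dynamics. \emph{Quantum} \textbf{9}, 1814.

\bibitem{GT} T.~Grigoletto and F.~Ticozzi (2024). Exact model reduction for discrete-time conditional quantum dynamics. \emph{IEEE Control Syst. Lett.} \textbf{8}, 550--555.

\bibitem{GVT} T.~Grigoletto, L.~Viola and F.~Ticozzi (2025). Model reduction for controlled quantum Markov dynamics. arXiv:2510.25546.

\bibitem{GCM} M.~Guatto, F.~A.~C\'ardenas-L\'opez and F.~Motzoi (2026). Reduced filtering using classical control hierarchy with linear optimality for continuous quantum error correction. arXiv:2611.16751.

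\bibitem{KFA} R.~E.~Kalman, P.~L.~Falb and M.~A.~Arbib (1969). \emph{Topics in Mathematical System Theory}. McGraw-Hill.

\bibitem{Pro} P.~E.~Protter (2005). \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer.

\bibitem{vH} R.~van Handel (2007). The stability of quantum Markov filters. arXiv:0709.2216.

\bibitem{vHM} R.~van Handel and H.~Mabuchi (2005). Quantum projection filter for a highly nonlinear model in cavity QED. \emph{J. Opt. B} \textbf{7}, S226.

\bibitem{Wolf} M.~M.~Wolf (2012). \emph{Quantum Channels \& Operations: Guided Tour}. Lecture notes.

\end{thebibliography}

\appendix
\section{From the linear equation to the SME}\label{app}

For completeness we verify the standard construction \eqref{eq:normalize} for any coefficients of the form \eqref{eq:form}. It does not involve the reduction, and it is also the starting point of \cite{GPT}. The $N^j$ have finitely many jumps on $[0,T]$, and no two of them jump together.

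\medskip
\noindent\emph{Positivity.}
Put $\Psi=\sum_j\Kc_{L_j}$ and $A=-iH+\frac q2\one-\frac12\sum X^*X$, where $X$ runs over all the $L_j$, $D_j$ and $C_{j,k}$. Between jumps, the drift of \eqref{eq:linear} is $\Gc_A+\sum_j\Kc_{D_j}+\Psi$. Let $S_t$ be the invertible fundamental matrix of $dS_t=AS_t\,dt+\sum_jD_jS_t\,dY^j_t$, with $S_0=\one$. Starting from $\sigma_0=\rho_0$, define pathwise
\[
\dot\sigma_t=\Kc_{S_t^{-1}}\Psi\Kc_{S_t}(\sigma_t)\ \text{ between jumps},\qquad
\sigma_t=\Kc_{S_t^{-1}}\Kc_j\Kc_{S_t}(\sigma_{t-})\ \text{ at a jump of }N^j .
\]
All these maps preserve positivity, so Picard iteration gives $\sigma_t\ge0$. By It\^o's formula, $S_t\sigma_tS_t^*$ solves \eqref{eq:linear}. Hence $\tau_t\ge0$.

\medskip
\noindent\emph{Normalization.}
The solution of \eqref{eq:linear} has bounded second moments on $[0,T]$, and $\tr\circ\,\Lc=0$. So $z_t=\tr[\tau_t]$ is a nonnegative martingale of mean one. Such a martingale stays at zero once $z_t$ or $z_{t-}$ vanishes. Both are therefore positive on $[0,T]$, $\Pb^{\rho_0}_T$-almost surely. Equation \eqref{eq:linear} remains valid under $\Pb_T^{\rho_0}\ll\Qb$.

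Write $\rho=\tau/z$, $\mu_j=\tr[\Gc_j(\rho)]$ and $\lambda_j=\tr[\Kc_j(\rho)]$. Between jumps, $dz/z=\sum_j\mu_j\,dY^j-\sum_j(\lambda_j-1)\,dt$, and It\^o's formula gives
\begin{equation}\label{eq:between}
d\rho=\Lc(\rho)\,dt+\sum_j\big[\Gc_j(\rho)-\mu_j\rho\big](dY^j-\mu_j\,dt)-\sum_j\big[\Kc_j(\rho)-\lambda_j\rho\big]dt .
\end{equation}
At a jump of $N^j$ we have $\rho_t=\Kc_j(\rho_{t-})/\tr[\Kc_j(\rho_{t-})]$, where the denominator equals $z_t/z_{t-}>0$. Together these two rules are \eqref{eq:sme}.

\medskip
\noindent\emph{Uniqueness.}
The coefficients of \eqref{eq:between} are polynomial in $\rho$, hence locally Lipschitz. The records thus determine the solution between jumps, and the value after a jump is prescribed. Induction over the jumps completes the argument.

\end{document}
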